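\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax estimation of causal dose-response functions\\ under data fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim and Luedtke showed that data fusion improves worst-case estimation of a causal dose-response function under two sufficient conditions: the fused sample exceeds the target sample by a polylogarithmic factor, and the nuisance functions converge at nearly the fourth-root rate in the fused sample size. We replace these with conditions that are necessary and sufficient. Suppose $n_1$ target observations yield risk $n_1^{-\rho}$ and their own nuisance bias is negligible, as in a randomized trial. Then fusion improves the rate exactly when the outcome-aligned sample is of larger order than $n_1$ and the product of its nuisance errors is $o(n_1^{-\rho/2})$. No estimator that is linear in the outcomes reaches this threshold. We reach it by using the target sample to correct the fused estimator at the doses where its bias is large. For Sobolev kernels we also determine the minimax risk up to constants, for any number of nested pools of sources with any sizes and nuisance accuracies. A convex procedure attains it without knowing the accuracies.
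\end{abstract}

\section{Introduction}

A causal dose-response function (CDRF) gives the mean outcome that a population would have at each level of a continuous exposure. One study seldom has enough observations near every dose. Other studies may share its outcome regression, but their covariates and dose assignment differ, so they must be reweighted. The weights are estimated, and the resulting bias can cancel the benefit of the extra observations.

Doubly robust CDRF estimators were developed by \citet{kennedy} and \citet{bonvini}, and they fit within the orthogonal learning theory of \citet{foster}. \citet{kim} obtain nearly minimax kernel estimators when the outcome regression is smooth in both the covariates and the dose. \citet{cheng} transport a CDRF across a covariate shift. For scalar functionals, \citet{bkw} and \citet{jin} study minimax risk when the nuisance estimators are black boxes of given accuracy. We adopt their viewpoint.

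\citet{li} give an efficiency theory for smooth parameters under data fusion, and \citet{lim} carry that framework to the CDRF. Let $n$ be the total sample size, $n_1$ the number of fully aligned observations, and $\rho\in(0,1)$ the exponent of the nonparametric rate. Theorem~4 of \citet{lim} shows that fused kernel ridge regression beats every estimator without fusion in the worst case. It assumes that $\rho\ge1/2$, that $n_1\le n/(\log n)^{2+h}$ for some $h>0$, and that every nuisance has $L^2$ error $O_p\{(n/\log^2n)^{-1/4}\}$. The product of the nuisance errors must therefore be about $n^{-1/2}$, a requirement that becomes stricter as data are added. That paper gives no lower bound for fused estimators.

Our methods are closest to work on combining a precise but biased estimator with a noisy unbiased one. Limiting the distance between the two goes back to \citet{efron} and \citet{bickel}. \citet{cai} apply this idea pointwise to transfer between H\"older regression functions that are close in $L^1$ up to a polynomial, and obtain minimax rates up to logarithms. The last step of our first algorithm is a rule of their kind. In our problem the $L^1$ discrepancy comes from nuisance error, the smoothness class gives a different exponent, and a general kernel offers no local basis. We also allow a different discrepancy for every pool of sources and identify the logarithms, which arise as in sparse estimation \citep{dj}.

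Our first contribution settles when fusion improves the rate.
\begin{enumerate}
\item When the target sample has negligible nuisance bias, fusion helps if and only if the outcome-aligned sample is of larger order than $n_1$ and its nuisance product is $o(n_1^{-\rho/2})$ (Theorem~\ref{thm:iff}). This holds under the kernel conditions of \citet{lim}. For Sobolev kernels it also holds when $\rho<1/2$.
\end{enumerate}
A sharper analysis of kernel ridge regression cannot deliver this result.
\begin{enumerate}[resume]
\item Estimators that are linear in the outcomes need a product of order $o(n_1^{-1/2})$ (Proposition~\ref{prop:linear}). We give a nonlinear estimator that can be polynomially more accurate than all of them (Theorem~\ref{thm:two}).
\end{enumerate}
We then quantify the gain when sources differ in the quality of their weights.
\begin{enumerate}[resume]
\item For Sobolev kernels we find the minimax risk up to constants for any number of nested pools, and attain it without knowing their nuisance accuracies (Theorems~\ref{thm:many} and~\ref{thm:lower}).
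\end{enumerate}

\section{Data Fusion Framework and Estimation Algorithms}

\subsection{Statistical Setting and Parameter of Interest}

Let $X$ denote covariates, $A\in[0,1]^d$ the dose and $Y$ the outcome. The target population has covariate law $Q_X$ and outcome regression $m_0$. Under the usual identification assumptions its CDRF is
\[
\theta_0(a)=\int m_0(x,a)\,Q_X(dx).
\]
Fix a probability measure $\mu$ on $[0,1]^d$. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\mu)$, and $\|\cdot\|_q$ for the $L^q(\mu)$ norm. The loss is $\|\wh\theta-\theta_0\|^2$.

The observations $(X_i,A_i,Y_i)$ are independent, carry fixed source labels $S_i$, and are identically distributed within each source. Two sets of sources, $\cS_X$ and $\cS_Y$, are known, and $n_X\ge1$ observations come from $\cS_X$. Fix a constant $M\ge2$.

\begin{condition}[Data Fusion]\label{c:fusion}
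In every source in $\cS_X$ we have $X\sim Q_X$. In every source in $\cS_Y$ we have $\E[Y\mid X,A]=m_0(X,A)$ and $\E[e^{|Y|/M}\mid X,A]\le2$. Also $|m_0|\le1$.
\end{condition}

We arrange the outcome-aligned sources into nested \emph{pools} $\cS_1\subset\dots\subset\cS_k=\cS_Y$, with sample sizes $1\le n_1<\dots<n_k$. The \emph{two-pool setting} is that of \citet{lim}: $k=2$, and $\cS_1=\cS_X\cap\cS_Y$ is the target sample. In that setting $n_X\ge n_1$.

Let $P_j$ be the law of $(X,A,Y,S)$ for a uniformly chosen member of pool $j$. A function $w_j(x,a,s)\ge0$ is a \emph{valid weight} if
\[
\E_{P_j}[w_j\,h(X,A)]=\int h\,d(Q_X\times\mu)\quad\text{for every bounded }h.
\]
The density ratio for the whole pool is valid. So is the function that assigns each source its own density ratio.

Nuisance estimates $\wh g=(\wh m,\wh w_1,\dots,\wh w_k)$ are fitted on an independent fold. We condition on that fold and treat them as fixed.

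\begin{condition}[Nuisance Accuracy]\label{c:nuis}
We have $|\wh m|\le1$. For each $j$, $|\wh w_j|\le M$, the law of $A$ under $P_j$ has $\mu$-density at most $M$, and some valid weight $w_j$ satisfies
\[
\E_{P_j}\big[\,|\wh w_j-w_j|\,|\wh m-m_0|\,\big]\le\eps_j,\qquad\text{where }\eps_j\in[0,1].
\]
\end{condition}

By Cauchy--Schwarz, it suffices that the product of the two $L^2(P_j)$ errors be at most $\eps_j$. If the target sample is a randomized trial with known dose density bounded above and below, then $\eps_1=0$. If each source has its own weights and error bound, sorting the sources by that bound produces pools with $\eps_1\le\dots\le\eps_k$.

Let $\cH$ be a reproducing kernel Hilbert space on $[0,1]^d$. Its integral operator on $L^2(\mu)$ has nonincreasing eigenvalues $\sigma_i$ and orthonormal eigenfunctions $e_i$.

\begin{condition}[Kernel and Source Conditions]\label{c:rkhs}
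For some $p\in(0,1)$, $\alpha\in(0,1/2)$ and $R>0$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\sigma_i\asymp i^{-1/p}$;
\item $\sum_{i\le D}e_i(a)^2\le MD$ for all $D$ and $a$;
\item $\theta_0=\sum_ic_ie_i$ with $\sum_i\sigma_i^{-(1-2\alpha)}c_i^2\le R^2$.
\end{enumerate}
\end{condition}

Part (b) follows from the uniformly bounded eigenfunctions assumed by \citet{lim}. Set
\[
\kappa=\frac{1-2\alpha}{p},\qquad \rho=\frac{\kappa}{1+\kappa}.
\]
Let $\Pi_D$ be the projection onto $V_D=\operatorname{span}(e_1,\dots,e_D)$. Then $\|\theta_0-\Pi_D\theta_0\|^2\lesssim D^{-\kappa}$. Some results concern the following special case.

\begin{condition}[Sobolev Kernel]\label{c:sob}
The measure $\mu$ has Lebesgue density between $1/M$ and $M$. The space $\cH$ is the Sobolev space $H^\beta([0,1]^d)$, with an equivalent norm and $\beta=d/(2p)$.
\end{condition}

This covers Laplace and Mat\'ern kernels. For these kernels, Condition~\ref{c:rkhs}(b) follows for large enough $M$ by applying the Gagliardo--Nirenberg inequality $\|u\|_\infty\lesssim\|u\|_{\cH}^p\|u\|^{1-p}$ to $u\in V_D$.

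Let $\cM$ be the set of pairs $(P,\wh g)$ that satisfy Conditions~\ref{c:fusion}--\ref{c:rkhs}, where $P$ is the joint law of the data. Estimators may use both the data and $\wh g$. Define
\[
\mathcal R_\delta=\inf\Big\{r:\ \text{some }\wh\theta\text{ has }\sup_{\cM}P\big(\|\wh\theta-\theta_0\|^2>r\big)\le\delta\Big\}.
\]
For lower bounds we take the covariate space to be $[0,1]$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $M$, $R$, $\alpha$, the kernel, $\mu$, and $\delta$ where it appears. They never depend on $k$, the sample sizes or the $\eps_j$.

\subsection{Bias of the Neyman-Orthogonal Loss}

Put $\wh\tau(a)=n_X^{-1}\sum_{i:S_i\in\cS_X}\wh m(X_i,a)$. For a bounded function $u$ of the dose, define
\[
Z_j(u)=\ip{\wh\tau}{u}+\frac1{n_j}\sum_{i:S_i\in\cS_j}\wh w_j(X_i,A_i,S_i)\{Y_i-\wh m(X_i,A_i)\}\,u(A_i).
\]
The one-step loss of \citet{lim}, evaluated on pool $j$ with empirical source proportions, is $\|\theta\|^2-2Z_j(\theta)$ up to an additive constant. Its minimizer over $V_D$ is the series estimator
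\[
\bar\theta_j=\sum_{i\le D}Z_j(e_i)\,e_i.
\]

\begin{lemma}[Error Decomposition]\label{lem:dec}
Under Conditions~\ref{c:fusion} and~\ref{c:nuis},
\[
Z_j(u)=\ip{\theta_0+\zeta+b_j}{u}+\G_j(u).
\]
Here $\E\|\zeta\|^2\le1/n_X$, and $b_j$ is a fixed function with $\|b_j\|_1\le\eps_j$ and $\|b_j\|_\infty\lesssim1$. The term $\G_j(u)$ is a centered average with
\begin{equation}\label{eq:bern}
P(|\G_j(u)|>x)\le2\exp\Big(-\frac{c\,n_jx^2}{\|u\|^2+\|u\|_\infty x}\Big),\qquad x>0.
\end{equation}
\end{lemma}

The bias $b_j$ is controlled in $L^1$, whereas the loss is measured in $L^2$. The bias therefore does most harm when it is concentrated on a small set of doses. Bias of that form is also the easiest for a small, accurate sample to detect. Both algorithms below use this fact.

\subsection{Estimation Algorithms}

The first algorithm applies to a general kernel in the two-pool setting. Write $[x]_t=\max\{-t,\min(x,t)\}$ and
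\[
H(g)=\ip{g}{[g]_t}=\int\min(g^2,t|g|)\,d\mu.
\]

\begin{algo}[Target-corrected fusion]\label{alg:two}
The inputs are $D\ge1$ and $t>0$.
\begin{enumerate}[nosep]
\item Compute $\bar\theta_1$.
\item Let $\widetilde\theta$ minimize, over $\theta\in V_D$ with $\|\theta-\bar\theta_1\|\le t/2$, the criterion
\[
F(\theta)=\sup_{g\in V_D,\ \|g\|\le t}\big\{\ip{\theta}{[g]_t}-Z_2([g]_t)-H(g)/4\big\}.
\]
\item Return $\wh\theta=\bar\theta_1+[\widetilde\theta-\bar\theta_1]_t$.
\end{enumerate}
\end{algo}

Step 2 is a minimum-distance fit in the spirit of \citet{yatracos}. Its test functions are bounded by $t$, so the nuisance bias changes $F$ by at most $t\eps_2$.

The second algorithm applies to Sobolev kernels and any number of pools. It uses the comparison rule of \citet{gl}. Given points $x_1,\dots,x_J$, a seminorm $|\cdot|$ and thresholds $t_1\ge\dots\ge t_J\ge0$, the rule \textsc{Select} returns a point $x_j$ that minimizes
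\[
\Lambda_j+2t_j,\qquad\text{where }\Lambda_j=\max_{i\le j}\big(|x_j-x_i|-2t_i\big)_+.
\]

For $L\ge0$, divide $[0,1]^d$ into $2^L$ equal boxes by halving the coordinates in turn. Let $W_L$ be the space of piecewise polynomials of degree less than $\lceil\beta\rceil$ on these boxes. Choose an $L^2(\mu)$-orthonormal basis $\varphi_1,\dots,\varphi_{q2^L}$ of $W_L$, with $q$ functions supported on each box. For $0\le l\le L$, define
\[
|g|_l=2^{(l-L)/2}\max_{|I|=2^{L-l}}\ \sum_{i\in I}|\ip{g}{\varphi_i}|.
\]
This seminorm measures $g$ on roughly its worst fraction $2^{-l}$ of the doses.

\begin{algo}[Adaptive fusion of nested pools]\label{alg:many}
The inputs are constants $K$ and $K'$. Carry out steps 1--3 for $L=0,\dots,\lfloor\log_2n_k\rfloor$.
\begin{enumerate}[nosep]
\item For each pool, form $\theta_{L,j}=\sum_i[Z_j(\varphi_i)]_{\|\varphi_i\|_1}\,\varphi_i$.
\item For each $l\le L$, apply \textsc{Select} to $\theta_{L,1},\dots,\theta_{L,k}$ with seminorm $|\cdot|_l$ and thresholds given by
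\[
t_{Llj}^2=K\Big\{\frac{(l+1)2^{L-l}}{n_j}+\frac{2^{-\kappa L}}{L+1}\Big\}.
\]
Call the result $\theta_L^{(l)}$.
\item Let $\wh\theta_L$ minimize the convex function $\sum_{l=0}^L|\theta-\theta_L^{(l)}|_l^2$ over $\theta\in W_L$.
\end{enumerate}
Return the output of \textsc{Select} applied to $(\wh\theta_L)_L$ with norm $\|\cdot\|$ and thresholds $K'2^{-\kappa L/2}$.
\end{algo}

\section{Risk Guarantees and Sharp Worst-Case Gains from Data Fusion}

\subsection{Overview}

We first bound the risks of the two algorithms. We then show that both bounds are optimal for Sobolev kernels. Finally, we combine the first bound with a lower bound for general kernels to characterize when fusion helps. All proofs are in the appendix.

\subsection{Risk Bounds}

In the two-pool setting, define
\[
\Phi(\eps)=\min(\eps,\eps^{2\rho}),\qquad
r_*=\Big\{\frac{\eps_2^2}{n_1}\log\Big(e+\frac1{n_1^\rho\eps_2^2}\Big)\Big\}^{\rho/(1+\rho)},
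\]
with $r_*=0$ if $\eps_2=0$. Let
\begin{equation}\label{eq:r2}
\mathfrak r_2=\min\big\{\,n_1^{-\rho}+\Phi(\eps_1),\ \ n_2^{-\rho}+\Phi(\eps_2),\ \ n_2^{-\rho}+\Phi(\eps_1)+r_*\,\big\}.
\end{equation}

\begin{theorem}[Risk Bound for a General Kernel]\label{thm:two}
Assume Conditions~\ref{c:fusion}--\ref{c:rkhs} in the two-pool setting. There is an estimator $\wh\theta$ with
\[
\sup_{\cM}\E\|\wh\theta-\theta_0\|^2\lesssim n_X^{-1}+\mathfrak r_2.
\]
It is $\bar\theta_1$, $\bar\theta_2$ or the output of Algorithm~\ref{alg:two}. The choice among these and the tuning depend only on $(n_1,n_2,\eps_1,\eps_2)$ and the model constants.
\end{theorem}

The first two entries of \eqref{eq:r2} are the rates of orthogonal learning from a single pool, and each uses Condition~\ref{c:nuis} only for that pool. The third entry comes from combining the pools. For example, let $\rho\ge1/2$, $\eps_1=0$ and $\eps_2=n_1^{-1/2}$. The first two entries are then of order $n_1^{-\rho}$. Once $n_2$ is large, the third is $n_1^{-2\rho/(1+\rho)}$ up to a logarithm.

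For general $k$, define
\begin{equation}\label{eq:rk}
r_{L,l}=\min\Big\{2^{-l},\ \min_{j\le k}\Big(2^l\eps_j^2+\frac{(l+1)2^{L-l}}{n_j}\Big)\Big\},\qquad
\Psi_L=\sum_{l=0}^Lr_{L,l},\qquad
\mathfrak r=\inf_{L\ge0}\big(2^{-\kappa L}+\Psi_L\big).
\end{equation}
The term $r_{L,l}$ is the cost of errors that occupy a fraction $2^{-l}$ of the doses. Its minimum over $j$ is taken separately for each $l$. Large pools handle diffuse errors, and accurate pools handle concentrated ones.

\begin{theorem}[Risk Bound for Algorithm~\ref{alg:many}]\label{thm:many}
Assume Conditions~\ref{c:fusion}--\ref{c:sob} and $\eps_1\le\dots\le\eps_k$. Fix $\delta\in(0,1)$. There are constants $K$ and $K'$ such that, for every $(P,\wh g)\in\cM$, the output of Algorithm~\ref{alg:many} satisfies
\[
\|\wh\theta-\theta_0\|^2\lesssim n_X^{-1}+\mathfrak r
\]
with probability at least $1-\delta$. The algorithm does not use the values of $\eps_1,\dots,\eps_k$.
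\end{theorem}

\subsection{Optimality and Efficiency Gain}

\begin{theorem}[Minimax Risk under Data Fusion]\label{thm:lower}
Assume Conditions~\ref{c:fusion}--\ref{c:sob} and $\eps_1\le\dots\le\eps_k$. For each $\delta\in(0,1/8]$,
\[
\mathcal R_\delta\asymp n_X^{-1}+\mathfrak r.
\]
\end{theorem}

\begin{corollary}[Two Pools]\label{cor:two}
In the two-pool setting, under the assumptions of Theorem~\ref{thm:lower}, both $\mathcal R_\delta$ and the minimax expected loss are of order $n_X^{-1}+\mathfrak r_2$.
\end{corollary}

In particular, the logarithm in $r_*$ cannot be removed. The rest of this section concerns the two-pool setting. An estimator \emph{does not use fusion} if it depends only on pool 1 and $\wh g$. The next bound holds for general kernels.

\begin{lemma}[Lower Bounds with and without Fusion]\label{lem:dense}
Assume Conditions~\ref{c:fusion}--\ref{c:rkhs}, and either $1-2\alpha\ge p$ or Condition~\ref{c:sob}. For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Every estimator $\wh\theta$, and every estimator $\underline\theta$ that does not use fusion, satisfy
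\begin{align*}
\sup_{\cM}P\big(\|\wh\theta-\theta_0\|^2\ge c_\delta\{n_2^{-\rho}+\min(n_1^{-\rho},\eps_2^2)\}\big)&\ge1-\delta,\\
\sup_{\cM}P\big(\|\underline\theta-\theta_0\|^2\ge c_\delta n_1^{-\rho}\big)&\ge1-\delta.
\end{align*}
\end{lemma}

\begin{theorem}[Necessary and Sufficient Conditions for Fusion to Improve the Worst-Case Rate]\label{thm:iff}
Make the assumptions of Lemma~\ref{lem:dense} and fix $\delta\in(0,1/2)$. Consider a sequence of problems with $n_1\to\infty$ and
\begin{equation}\label{eq:standing}
\Phi\{\min(\eps_1,\eps_2)\}=o(n_1^{-\rho}).
\end{equation}
This holds, for example, if $\eps_1=0$ or if either $\eps_j$ is $o(n_1^{-1/2})$. Then $\mathcal R_\delta=o(n_1^{-\rho})$ if and only if
\begin{equation}\label{eq:iff}
n_2/n_1\to\infty\qquad\text{and}\qquad\eps_2=o(n_1^{-\rho/2}).
\end{equation}
When \eqref{eq:iff} holds, there is a sequence $\omega\to\infty$ such that the estimator $\wh\theta$ of Theorem~\ref{thm:two} and every $\underline\theta$ that does not use fusion satisfy
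\begin{equation}\label{eq:dom}
\sup_{\cM}P\big(\|\underline\theta-\theta_0\|^2\ge c_\delta n_1^{-\rho}\big)
-\sup_{\cM}P\big(\|\wh\theta-\theta_0\|^2>c_\delta n_1^{-\rho}/\omega\big)\ge1-2\delta.
\end{equation}
One may take $\omega\asymp n_1^{-\rho}/(n_X^{-1}+\mathfrak r_2)$.
\end{theorem}

If $\Phi(\eps_1)\lesssim n_1^{-\rho}$, then $\bar\theta_1$, with $\wh\tau$ computed from pool 1, attains $n_1^{-\rho}$ without fusion. Failure of \eqref{eq:iff} then means that fusion gains at most a constant factor along a subsequence.

Display \eqref{eq:dom} is the comparison made in Theorem~4 of \citet{lim}. For sources that share the target's support, their assumptions give $n_2\asymp n$ and $\eps_2=O_p(n^{-1/2}\log n)$. Their source labels are random, but conditioning on membership in $\cS_X$ and $\cS_Y$ only adds $O_p(n^{-1/2})$ to $\eps_2$: multiply the valid weight by the ratio of true to empirical proportions. Their restriction on $n_1$ then gives $\eps_2=o_p(n_1^{-1/2})$, which implies both \eqref{eq:standing} and \eqref{eq:iff}. Theorem~\ref{thm:iff} removes the logarithmic gap between the sample sizes. When the target sample has negligible bias, it also relaxes the rate required of each nuisance from about $n^{-1/4}$ to $o(n_1^{-\rho/4})$.

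The threshold on $\eps_2$ is not an artifact of measuring the two nuisance errors jointly. For any $\vartheta\in[0,1]$, the lower bound of order $\min(n_1^{-\rho},\eps_2^2)$ persists if the $L^2(Q_X\times\mu)$ errors of $\wh m$ and $\wh w_2$ are separately bounded by $\eps_2^{\vartheta}$ and $\eps_2^{1-\vartheta}$; see Appendix~\ref{app:dense}.

The last result shows why a new estimator is needed. Call an estimator \emph{linear} if it is affine in the outcomes given the covariates, doses, labels, $\wh g$ and any auxiliary randomness. The kernel ridge estimator of \citet{lim} is linear for every fixed penalty. So is any fixed linear combination of such estimators across pools.

\begin{proposition}[Limits of Linear Fusion]\label{prop:linear}
Assume Conditions~\ref{c:fusion}--\ref{c:sob} and $1-2\alpha\ge p$. Even when $\eps_1=0$, every linear estimator satisfies
\[
\sup_{\cM}\E\|\wh\theta-\theta_0\|^2\gtrsim\min(n_1^{-\rho},\eps_2^{2\rho}).
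\]
\end{proposition}

\section{Numerical Illustration}

Table~\ref{tab} evaluates the theoretical rates; it does not report simulations. We take the Laplace kernel on $[0,1]$, uniform $\mu$ and $\alpha=1/8$, so that $\rho=3/5$. The target sample is a randomized trial, and $n_2=n_X=n_1^2$. The nuisance assumption of \citet{lim} holds only in the last row.

\begin{table}[h]
\centering
\caption{Order of the worst-case expected loss, with $\lambda=(\log n_1)^{3/8}$.}\label{tab}
\begin{tabular}{cccc}
\toprule
$\eps_2$ & Best without fusion & Best linear fusion & Minimax with fusion\\
\midrule
$n_1^{-0.3}$ & $n_1^{-0.6}$ & $n_1^{-0.6}$ & $n_1^{-0.6}$\\
$n_1^{-0.4}$ & $n_1^{-0.6}$ & $n_1^{-0.6}$ & $\lambda n_1^{-0.675}$\\
$n_1^{-0.5}$ & $n_1^{-0.6}$ & $n_1^{-0.6}$ & $\lambda n_1^{-0.75}$\\
$n_1^{-0.7}$ & $n_1^{-0.6}$ & $n_1^{-0.84}$ & $\lambda n_1^{-0.9}$\\
$n_1^{-1}$ & $n_1^{-0.6}$ & $n_1^{-1.2}$ & $n_1^{-1.2}$\\
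\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

A small sample with accurate weights should not simply be merged into a large one with inaccurate weights. Kept separate, it detects the concentrated part of the nuisance bias, and this widens the range in which fusion helps.

Several limitations remain. Our lower bounds treat the nuisance estimators as black boxes, and further structure in the nuisances could permit faster rates. For general kernels we prove the upper bound and, when $1-2\alpha\ge p$, the threshold. The full matching lower bound is proved only for Sobolev kernels. Algorithm~\ref{alg:two} needs bounds on the nuisance errors, and its inner maximization is not concave. Algorithm~\ref{alg:many} has neither drawback, but it needs the pools to be ordered by accuracy. Both algorithms use the smoothness of the CDRF. Finally, we compare rates, so a constant-factor gain remains possible when \eqref{eq:iff} fails.

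\begin{thebibliography}{99}
\bibitem[Balakrishnan et al.(2023)]{bkw} Balakrishnan, S., Kennedy, E.~H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Bickel(1984)]{bickel} Bickel, P.~J. (1984). Parametric robustness: small biases can be worthwhile. \emph{Annals of Statistics}, 12, 864--879.
\bibitem[Bonvini and Kennedy(2022)]{bonvini} Bonvini, M., and Kennedy, E.~H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.
\bibitem[Cai and Pu(2024)]{cai} Cai, T.~T., and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.
\bibitem[Cheng and Chen(2026)]{cheng} Cheng, J.~J., and Chen, G. (2026). Causal generalization of continuous treatment effects under covariate shift. arXiv:2608.19383.
\bibitem[Donoho and Johnstone(1994)]{dj} Donoho, D.~L., and Johnstone, I.~M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probability Theory and Related Fields}, 99, 277--303.
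\bibitem[Dupont and Scott(1980)]{ds} Dupont, T., and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Mathematics of Computation}, 34, 441--463.
\bibitem[Efron and Morris(1971)]{efron} Efron, B., and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. \emph{Journal of the American Statistical Association}, 66, 807--815.
\bibitem[Foster and Syrgkanis(2023)]{foster} Foster, D.~J., and Syrgkanis, V. (2023). Orthogonal statistical learning. \emph{Annals of Statistics}, 51, 879--908.
\bibitem[Goldenshluger and Lepski(2011)]{gl} Goldenshluger, A., and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Annals of Statistics}, 39, 1608--1632.
\bibitem[Jin and Syrgkanis(2024)]{jin} Jin, J., and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
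\bibitem[Kennedy et al.(2017)]{kennedy} Kennedy, E.~H., Ma, Z., McHugh, M.~D., and Small, D.~S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{Journal of the Royal Statistical Society B}, 79, 1229--1245.
\bibitem[Kim and Wang(2026)]{kim} Kim, S.-J., and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.
\bibitem[Li and Luedtke(2023)]{li} Li, S., and Luedtke, A. (2023). Efficient estimation under data fusion. \emph{Biometrika}, 110, 1041--1054.
\bibitem[Lim and Luedtke(2025)]{lim} Lim, J., and Luedtke, A. (2025). Estimation of causal dose-response functions under data fusion. arXiv:2510.19094.
\bibitem[Meir and Zhang(2003)]{meir} Meir, R., and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research}, 4, 839--860.
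\bibitem[Robins et al.(2009)]{robins} Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.
\bibitem[Yatracos(1985)]{yatracos} Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13, 768--774.
\end{thebibliography}

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\section*{\LARGE Appendix}

\section{Proofs}

We often use the identities $1+1/\kappa=1/\rho$ and $2+1/\kappa=(1+\rho)/\rho$.

\subsection{Error Decomposition (Proof of Lemma~\ref{lem:dec})}

Let $\tau(a)=\int\wh m(x,a)\,Q_X(dx)$ and $\zeta=\wh\tau-\tau$. Since $|\wh m|\le1$, we have $\E\|\zeta\|^2\le1/n_X$. Write $U_i=\wh w_j(X_i,A_i,S_i)\{Y_i-\wh m(X_i,A_i)\}$, and let $\G_j(u)$ be the centered average of $U_iu(A_i)$ over pool $j$. Validity of $w_j$ gives
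\[
\E Z_j(u)-\ip{\theta_0}{u}
=\E_{P_j}[\wh w_j(m_0-\wh m)u]-\ip{\theta_0-\tau}{u}
=\E_{P_j}[(\wh w_j-w_j)(m_0-\wh m)u].
\]
The middle expression is at most $(2M^2+2)\|u\|_1$ in absolute value. Hence it equals $\ip{b_j}{u}$ for a function $b_j$ with $\|b_j\|_\infty\le2M^2+2$. The last expression is at most $\eps_j\|u\|_\infty$, so $\|b_j\|_1\le\eps_j$.

For integers $s\ge2$, the tail and density bounds give
\[
n_j^{-1}\sum_i\E|U_iu(A_i)|^s\le s!\,C^s\|u\|^2\|u\|_\infty^{s-2}.
\]
Bernstein's inequality now yields \eqref{eq:bern}. The same bound holds if the $U_i$ are multiplied by independent random signs. \qed

\subsection{Risk Bound for a General Kernel (Proof of Theorem~\ref{thm:two})}

Write $\theta_D=\Pi_D\theta_0$ and $k_a=\sum_{i\le D}e_i(a)e_i$. Condition~\ref{c:rkhs}(b) gives $\|k_a\|^2\le MD$ and $\|k_a\|_\infty\le MD$. It also gives $\|u\|_\infty\le\sqrt{MD}\,\|u\|$ on $V_D$. With Lemma~\ref{lem:dec}, this implies $\|\Pi_Db_j\|^2\lesssim\min(D\eps_j^2,\eps_j)$.

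For $0<r\le2$ and $D=\lceil r^{-1/\kappa}\rceil$, it follows that
\begin{equation}\label{eq:tune}
D^{-\kappa}\le r,\qquad
D/n_j\lesssim r\ \text{ if }r\ge n_j^{-\rho},\qquad
\|\Pi_Db_j\|^2\lesssim r\ \text{ if }r\ge\Phi(\eps_j).
\end{equation}

\paragraph{Step 1. A single pool.}
Lemma~\ref{lem:dec} gives
\[
\E\|\bar\theta_j-\theta_0\|^2\lesssim D^{-\kappa}+n_X^{-1}+\|\Pi_Db_j\|^2+D/n_j.
\]
Applying \eqref{eq:tune} with $r=n_j^{-\rho}+\Phi(\eps_j)$ attains the first two entries of \eqref{eq:r2}.

From now on let $r=n_2^{-\rho}+\Phi(\eps_1)+r_*$. If $r>n_1^{-\rho}$, the first entry is at most $2r$. If $r>\eps_2$, the second is at most $2r$. It remains to attain $r$ when
\begin{equation}\label{eq:case}
r\le\min(n_1^{-\rho},\eps_2).
\end{equation}
Run Algorithm~\ref{alg:two} with $D=\lceil r^{-1/\kappa}\rceil$ and $t=K_0r/\eps_2$, where the constant $K_0\ge1$ is chosen in Step 4. Note that $D\le n_2$.

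\paragraph{Step 2. A deterministic inequality.}
Put $z=\bar\theta_1-\theta_D$, $T=\|(|z|-t/4)_+\|$ and $F_0=F(\theta_D)\ge0$. We show that
\begin{equation}\label{eq:det}
\|\wh\theta-\theta_D\|\le4\sqrt{F_0}+4T.
\end{equation}

Suppose first that $\|z\|>t/2$. Since $\|z\|\le t/4+T$, we get $T>t/4$. Therefore $\|\wh\theta-\theta_D\|\le\|z\|+t/2\le4T$.

Now suppose that $\|z\|\le t/2$. Then $\theta_D$ is feasible, so $F(\widetilde\theta)\le F_0$. The function $g=\widetilde\theta-\theta_D$ has $\|g\|\le t$. Insert $g$ in the supremum defining $F(\widetilde\theta)$ and $-g$ in the one defining $F(\theta_D)$. Adding the two gives
\[
H(g)/2\le F(\widetilde\theta)+F_0\le2F_0.
\]
At each dose, $\wh\theta-\theta_D$ is the projection of $g$ onto the interval $[z-t,z+t]$. Replacing $z$ by $[z]_t$ moves this projection by at most $(|z|-t)_+$. The new interval contains $0$ and lies within $[-2t,2t]$. Hence
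\[
|\wh\theta-\theta_D|\le\min(|g|,2t)+(|z|-t)_+\le2|[g]_t|+(|z|-t)_+.
\]
Since $\|[g]_t\|^2\le H(g)\le4F_0$, this proves \eqref{eq:det}.

\paragraph{Step 3. The fused criterion.}
For $u=[g]_t$ we have $|\ip{b_2}{u}|\le t\eps_2$ and
\[
|\ip{\theta_D-\theta_0-\zeta}{u}|\le2\|\theta_D-\theta_0-\zeta\|^2+H(g)/8.
\]
Taking suprema over the symmetric set $\{g\in V_D:\|g\|\le t\}$, we obtain
\[
\E F_0\le C(D^{-\kappa}+n_X^{-1})+t\eps_2+\E\sup_g\{\G_2([g]_t)-H(g)/8\}.
\]
Let $\varsigma_i$ be independent random signs. By symmetrization, the last term is at most
\[
\E\sup_g\Big\{\frac2{n_2}\sum_i\varsigma_iU_i[g(A_i)]_t-H(g)/8\Big\}.
\]

We use the following form of the contraction principle \citep{meir}. If $|f_i(g)-f_i(g')|\le|h_i(g)-h_i(g')|$ for all $i,g,g'$, then for any function $c$,
\[
\E\sup_g\Big\{c(g)+\sum_i\varsigma_if_i(g)\Big\}\le\E\sup_g\Big\{c(g)+\sum_i\varsigma_ih_i(g)\Big\}.
\]
Applied conditionally on the data, it removes the clipping from the sum. This leaves
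\[
\E\sup_g\{2\ip{g}{\xi}-H(g)/8\},\qquad \xi(a)=n_2^{-1}\sum_i\varsigma_iU_ik_a(A_i).
\]
Considering $|g|\le t$ and $|g|>t$ separately shows that, pointwise,
\[
2g\xi-\tfrac18\min(g^2,t|g|)\le8\xi^2(1+|g|/t).
\]
As $\|g\|\le t$, Cauchy--Schwarz bounds the supremum by $16\|\xi\|_4^2$. The symmetrized form of \eqref{eq:bern}, with $u=k_a$ and $D\le n_2$, gives $\E\xi(a)^4\lesssim(D/n_2)^2$. Thus
\[
\E F_0\lesssim D^{-\kappa}+n_X^{-1}+t\eps_2+D/n_2\lesssim n_X^{-1}+K_0r.
\]

\paragraph{Step 4. The target sample.}
We have $z=\Pi_D(\zeta+b_1)+\xi_1$, where $\xi_1(a)=\G_1(k_a)$. Put $v=D/n_1$. By \eqref{eq:bern}, $P(|\xi_1(a)|>x)\le2\exp\{-c\min(x^2,x)/v\}$. Integrating this tail from $t/4$ and using \eqref{eq:tune} gives
\begin{equation}\label{eq:T}
\E T^2\lesssim n_X^{-1}+r+(v+v^2)\exp\{-c'\min(t^2,t)/v\},
\end{equation}
where $c'$ does not depend on $K_0$.

Let $\ell=\log\{e+1/(n_1^\rho\eps_2^2)\}\ge1$. The inequality $r\ge r_*$ says that $r^{2+1/\kappa}\ge\eps_2^2\ell/n_1$. Since $D\le2r^{-1/\kappa}$, it follows that $v\le2r^2/(\eps_2^2\ell)$. Together with \eqref{eq:case}, this yields
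\[
v\le2,\qquad \frac vr\le\frac{2r}{\eps_2^2}\le2e^\ell,\qquad
\min(t^2,t)\ge\frac{t^2}{K_0}\ge\frac{K_0\ell v}2.
\]
For $K_0=\max(1,2/c')$, the last term of \eqref{eq:T} is therefore at most $6r$. Substituting the bounds on $\E F_0$ and $\E T^2$ into \eqref{eq:det} completes the proof. \qed

\subsection{Risk Bound for Algorithm~\ref{alg:many} (Proof of Theorem~\ref{thm:many})}

We first record the standard property of the comparison rule.

\begin{lemma}[Selection]\label{lem:sel}
Suppose $|x_j-x|\le t_j+B_j$ for all $j$, where $0\le B_1\le\dots\le B_J$. Then the output $x_{\wh\jmath}$ of \textsc{Select} satisfies $|x_{\wh\jmath}-x|\le5\min_j(t_j+B_j)$.
\end{lemma}

\begin{proof}
Monotonicity and the triangle inequality give $\Lambda_j\le2B_j$. Fix $j$. If $\wh\jmath\ge j$, then $|x_{\wh\jmath}-x_j|\le\Lambda_{\wh\jmath}+2t_j\le\Lambda_j+4t_j$. If $\wh\jmath<j$, then $|x_{\wh\jmath}-x_j|\le\Lambda_j+2t_{\wh\jmath}\le2\Lambda_j+2t_j$. In either case, add $|x_j-x|$.
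\end{proof}

\paragraph{Step 1. Approximation and norms.}
Put $D=2^L$. Rescaling each box to the unit cube shows that $\|\varphi_i\|_\infty\lesssim D^{1/2}$ and $\|\varphi_i\|_1\lesssim D^{-1/2}$.

The squared distance from $g\in H^\beta$ to $W_L$ is at most $CD^{-2\beta/d}\|g\|_{H^\beta}^2$ \citep{ds}, and $2\beta/d=1/p$. Apply this to $g=\Pi_D\theta_0$, for which $\|g\|_{\cH}^2\le R^2\sigma_D^{-2\alpha}\lesssim D^{2\alpha/p}$. It follows that the squared distance from $\theta_0$ to $W_L$ is $O(D^{-\kappa})$.

For $g\in W_L$ we claim that
\begin{equation}\label{eq:norms}
q^{-1}\|g\|^2\le\sum_{l=0}^L|g|_l^2\le8\|g\|^2.
\end{equation}
Let $x_1\ge x_2\ge\cdots$ be the absolute coefficients of $g$, and let $\bar x_N$ be the mean of the first $N$. Then $|g|_l^2=N\bar x_N^2$ for $N=2^{L-l}$. The left inequality follows from $\sum_{N\le i<2N}x_i^2\le N\bar x_N^2$ and $\sum_{i\ge D}x_i^2\le qD\bar x_D^2$. The right one follows from $N\bar x_N^2\le2\sum_{N/2<i\le N}\bar x_i^2$ and Hardy's inequality $\sum\bar x_i^2\le4\sum x_i^2$. By projection, the right inequality holds for every $g\in L^2(\mu)$.

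\paragraph{Step 2. A simultaneous error bound.}
Since $|\theta_0|\le1$, we have $|\ip{\theta_0}{\varphi_i}|\le\|\varphi_i\|_1$. Clipping therefore increases no coefficient error. It also ensures that
\begin{equation}\label{eq:crude}
|\theta_{L,j}-\theta_0|_l\le C_12^{-l/2}.
\end{equation}
We show that, for large $K$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:good}
|\theta_{L,j}-\theta_0|_l\le t_{Llj}+C2^{l/2}\eps_j+|\zeta|_l\qquad\text{for all }L,l,j.
\end{equation}

By \eqref{eq:crude}, only triples with $t_{Llj}<C_12^{-l/2}$ need attention. With $N=2^{L-l}$, the seminorm $|g|_l$ is the maximum of $\ip gu$ over the functions $u=N^{-1/2}\sum_{i\in I}\pm\varphi_i$ with $|I|=N$. There are at most $(2eq2^l)^N\le e^{C(l+1)N}$ such functions. Each has $\|u\|=1$ and $\|u\|_\infty\le C2^{l/2}$. In particular, $|b_j|_l\le C2^{l/2}\eps_j$.

By Lemma~\ref{lem:dec}, \eqref{eq:good} can fail only if $\G_j(u)>t_{Llj}$ for one of these functions. Since $\|u\|_\infty t_{Llj}\le CC_1$, inequality \eqref{eq:bern} bounds the failure probability for one triple by
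\[
2\exp\Big\{-(cK-C)(l+1)2^{L-l}-\frac{cKn_j2^{-\kappa L}}{L+1}\Big\},
\]
where $c$ and $C$ do not depend on $K$. Now $(l+1)2^{L-l}\ge L+1$. Also, the $n_j$ are distinct positive integers, so $\sum_je^{-yn_j}\le1/y$ for $y>0$. If $cK\ge\max(1,C)$, the total failure probability is at most
\[
2\sum_{L\ge0}(L+1)^22^{\kappa L}e^{-(cK-C)(L+1)}.
\]
This is below $\delta/2$ for large $K$.

\paragraph{Step 3. Combining the selections.}
Work on the event \eqref{eq:good}. The $\eps_j$ are nondecreasing, so Lemma~\ref{lem:sel} and \eqref{eq:crude} give
\[
|\theta_L^{(l)}-\theta_0|_l^2\lesssim r_{L,l}+\frac{2^{-\kappa L}}{L+1}+|\zeta|_l^2.
\]
Comparing $\wh\theta_L$ with the projection of $\theta_0$ onto $W_L$ in step 3 of the algorithm yields
\[
\sum_l|\wh\theta_L-\theta_0|_l^2\le4\sum_l|\theta_L^{(l)}-\theta_0|_l^2.
\]
By Step 1, there is thus a constant $K'$ with
\[
\|\wh\theta_L-\theta_0\|\le K'2^{-\kappa L/2}+K'\big(\Psi_L^{1/2}+\|\zeta\|\big)\quad\text{for all }L.
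\]
The sequence $\Psi_L$ is nondecreasing. A second application of Lemma~\ref{lem:sel} gives
\[
\|\wh\theta-\theta_0\|^2\lesssim\|\zeta\|^2+\min_{2^L\le n_k}(2^{-\kappa L}+\Psi_L).
\]
If $2^L>n_k$, then $\Psi_L\ge1$, whereas $L=0$ gives a value of at most $2$. The restricted minimum is therefore at most $2\mathfrak r$. Finally, Markov's inequality gives $\|\zeta\|^2\le2/(\delta n_X)$ with probability at least $1-\delta/2$. \qed

\subsection{Hiding Part of the Curve from a Source (Lemma~\ref{lem:hide})}

Call $\cS_j\setminus\cS_{j-1}$ \emph{layer} $j$, where $\cS_0=\emptyset$. Nuisance error can erase a part of the CDRF with $L^1$ norm $\eps_j$ from the data in layer $j$. The proof uses random signs as in \citet{robins} and \citet{bkw}.

\begin{lemma}[Hiding]\label{lem:hide}
Let $f$ satisfy Condition~\ref{c:rkhs}(c) and $\|f\|_\infty\le1/4$. Let $E_1\subseteq\dots\subseteq E_k$ be sets of doses with $\int_{E_j}|f|\,d\mu\le\eps_j$. Assume either Condition~\ref{c:sob}, or the two-pool setting with $E_1=\emptyset$.

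Let $\mathbb Q_f$ be the following law of independent observations. In every source, $X$ is uniform and $A\sim\mu$ independently. The outcome $Y\in\{-1,1\}$ has conditional mean $f(A)\mathbf 1(A\notin E_j)$ in layer $j$, and mean zero outside $\cS_Y$.

Set $\wh m=0$ and $\wh w_j=1$. Then $\mathbb Q_f$ is a total variation limit of finite mixtures of laws $P$ that have CDRF $f$ and satisfy $(P,\wh g)\in\cM$.
\end{lemma}

\begin{proof}
For any $\vartheta\in[0,1]$, factor $f=f_wf_m$ with
\[
f_w=\tfrac12|4f|^{1-\vartheta},\qquad f_m=\tfrac12\operatorname{sign}(f)\,|4f|^\vartheta.
\]
Under Condition~\ref{c:sob}, multiply both factors by $\operatorname{sign}(a_1-c_j)$ on $E_j\setminus E_{j-1}$, where $a_1$ is the first coordinate of the dose and $E_0=\emptyset$. By continuity, the $c_j$ can be chosen so that $\int_{E_j}f_w\,d\mu=0$ for all $j$.

Divide $[0,1]$ into $J$ equal intervals and attach a sign $\varsigma_i$ to each. Let $\Delta(x)$ equal $\varsigma_i$ on the left half of interval $i$ and $-\varsigma_i$ on its right half. Take $Q_X$ uniform and
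\[
m_0(x,a)=f(a)+f_m(a)\Delta(x),\qquad p_j(x,a)=1-\mathbf 1_{E_j}(a)f_w(a)\Delta(x).
\]
In layer $j$, draw $(X,A)$ from the density $p_j$ with respect to $Q_X\times\mu$, and draw $Y\in\{-1,1\}$ with mean $m_0$. Sources outside $\cS_Y$ are as in $\mathbb Q_f$.

We check membership in $\cM$. The CDRF is $f$, we have $|m_0|\le3/4$ and $p_j\in[1/2,3/2]$, and every dose marginal is $\mu$. The covariate is uniform in every source in $\cS_X$, under either hypothesis of the lemma. The weight equal to $1/p_j$ on layer $j$ is valid for every pool. Since $|f|\le|f_m|$, the average of $|m_0(x,a)|$ over $x$ is $|f_m(a)|$. The nuisance remainder in layer $j$ is therefore
\[
\int|p_j-1|\,|m_0|\,d(Q_X\times\mu)=\int_{E_j}|f|\,d\mu.
\]
The sets $E_j$ are nested, so averaging over the layers of a pool verifies Condition~\ref{c:nuis}.

Now make the signs independent and uniform. Because $\Delta^2=1$, the average of $p_j(1+ym_0)$ over one sign is $1+yf\mathbf 1_{E_j^c}$. The mixture density thus equals that of $\mathbb Q_f$ wherever the covariates of all $n$ observations lie in distinct intervals. This event has $\mathbb Q_f$-probability at least $1-n^2/J$. Let $J\to\infty$.
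\end{proof}

Consequently, a lower bound on an error probability over a finite family $\{\mathbb Q_f\}$ is also a lower bound over $\cM$. The same holds for expected losses, by truncating the loss and using monotone convergence.

We also need a standard family of bumps. Assume Condition~\ref{c:sob} and let $D$ be a power of two. Place a rescaled copy of a fixed smooth, compactly supported function inside each of the $D$ boxes, and normalize it in $L^2(\mu)$. This gives orthonormal functions $\phi_1,\dots,\phi_D$ with disjoint supports and
\begin{equation}\label{eq:bump}
\|\phi_i\|_\infty\lesssim D^{1/2},\qquad\|\phi_i\|_1\lesssim D^{-1/2}.
\end{equation}
For $f$ in their span, scaling gives $\|f\|_{H^s}\lesssim D^{s/d}\|f\|$ for $s=\lceil\beta\rceil$. Interpolation then gives $\|f\|_{\cH}^2\lesssim D^{1/p}\|f\|^2$. By H\"older's inequality,
\begin{equation}\label{eq:smooth}
\sum_i\sigma_i^{-(1-2\alpha)}\ip f{e_i}^2\le\|f\|_{\cH}^{2(1-2\alpha)}\|f\|^{4\alpha}\lesssim D^\kappa\|f\|^2.
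\end{equation}

\subsection{Minimax Risk under Data Fusion (Proof of Theorem~\ref{thm:lower})}

The upper bound is Theorem~\ref{thm:many}. For the lower bound, fix $L$ and write $r_l=r_{L,l}$. Steps 1--3 show that
\begin{equation}\label{eq:eachL}
\mathcal R_\delta\gtrsim\min(\Psi_L,2^{-\kappa L}).
\end{equation}

\paragraph{Step 1. Choosing the levels.}
Put $a_l=(2^{-l}r_l)^{1/2}>0$. Group the indices $l$ according to the interval $(2^{-i-1},2^{-i}]$ that contains $a_l$. Let $\mathcal L$ consist of the largest index in each group. If $l^*$ is the largest index in the group of $l$, then $r_l=2^la_l^2\le4\cdot2^{l-l^*}r_{l^*}$. Hence
\begin{equation}\label{eq:levels}
\sum_{l\in\mathcal L}r_l\ge\Psi_L/8,\qquad
\sum_{l\in\mathcal L:\ a_l\le x}a_l\le4x\quad(x\ge0).
\end{equation}

\paragraph{Step 2. The prior.}
Take $D=2^{L+4}$ bumps. For each $l\in\mathcal L$, set aside $2^{L-l}$ blocks, each containing $q_l=2^{2+\lceil l/2\rceil}$ boxes. All blocks can be chosen disjoint, since $\sum_{l\ge0}2^{L-l}q_l=2^{L+4}$.

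Choose one bump uniformly and independently in each block. If the block has level $l$, give that bump the coefficient $s_l>0$ defined by
\[
s_l^2=c_1^2\,2^{l-L}r_l\min(1,2^{-\kappa L}/\Psi_L),
\]
where $c_1\le1/5$ is a small constant. Let $f$ be the sum of the chosen bumps. Its norm is nonrandom, and by \eqref{eq:levels},
\[
\|f\|^2\asymp c_1^2\min(\Psi_L,2^{-\kappa L}).
\]
Since $r_l\le2^{-l}$, \eqref{eq:bump} gives $\|f\|_\infty\lesssim c_1$. For small $c_1$ we therefore have $\|f\|_\infty\le1/4$, and \eqref{eq:smooth} gives Condition~\ref{c:rkhs}(c).

Let $E_j$ be the union of all blocks whose level satisfies $a_l^2\le2\eps_j^2$. These sets are nested and nonrandom. By \eqref{eq:bump}, level $l$ has $L^1$ norm at most $Cc_1a_l$. Then \eqref{eq:levels} gives $\int_{E_j}|f|\,d\mu\le\eps_j$ for small $c_1$. By Lemma~\ref{lem:hide}, we may work with the laws $\mathbb Q_f$.

\paragraph{Step 3. Locating the bumps.}
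Under $\mathbb Q_f$, level $l$ affects only the layers with $2^l\eps_j^2<r_l/2$. If there are any, they form a pool $j$. For that pool, the definition of $r_l$ implies $n_j\le2(l+1)2^{L-l}/r_l$.

Fix a block of level $l$ and condition on the choices in all other blocks. Compare each of its $q_l$ hypotheses with the law in which this block is empty. The chi-square divergence is $s_l^2$ for each observation in pool $j$ and zero for all other observations. The mutual information between the chosen bump and the data is therefore at most $n_js_l^2\le2c_1^2(l+1)$. By Fano's inequality, any rule misidentifies the bump with probability at least
\[
1-\frac{2c_1^2(l+1)+\log2}{\log q_l}\ge\frac12-\frac{4c_1^2}{\log 2}\ge\frac14.
\]

Given an estimator, choose in each block the hypothesis nearest to it in $L^2(\mu)$ on that block. A wrong choice implies a loss of at least $s_l^2/2$ there. Let $B\in[0,1]$ be the fraction of blocks chosen wrongly, weighted by $s_l^2$. The total loss is at least $B\|f\|^2/2$. Since $\E B\ge1/4$, we have $P(B\ge1/8)\ge1/7>\delta$. This proves \eqref{eq:eachL}.

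\paragraph{Step 4. Choosing the resolution.}
Let $L^*$ be the smallest $L$ with $\Psi_L\ge2^{-\kappa L}$. It exists because $\Psi_L\ge1$ for large $L$. By \eqref{eq:eachL}, $\mathcal R_\delta\gtrsim2^{-\kappa L^*}$. If $L^*=0$, use $\mathfrak r\le2$. Otherwise use $\mathfrak r\le2\cdot2^{-\kappa(L^*-1)}$. In both cases $\mathcal R_\delta\gtrsim\mathfrak r$.

\paragraph{Step 5. The covariate term.}
Let $h(x)=\operatorname{sign}(x-1/2)$ and $\gamma=1/(4\sqrt{n_X})$. Take $\wh w_j=1$ and $\wh m=m_0=c\,h(x)e_1(a)$ for a small constant $c$. All nuisance remainders then vanish.

Let $Q_X$ have density $1+\gamma h$ or $1-\gamma h$, and let $X$ be uniform outside $\cS_X$. In every source, let $A\sim\mu$ independently of $X$, and let $Y\in\{-1,1\}$ have mean $m_0$. The two CDRFs are $\pm c\gamma e_1$. The Kullback--Leibler divergence between the two data laws is at most $5n_X\gamma^2$, so their total variation distance is below $1/2$. Under one of them, the loss is at least $c^2\gamma^2$ with probability at least $1/4$. Hence $\mathcal R_\delta\gtrsim n_X^{-1}$. \qed

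\subsection{Two Pools (Proof of Corollary~\ref{cor:two})}

Theorem~\ref{thm:two} and Markov's inequality give the upper bounds. By Theorem~\ref{thm:lower} and Markov's inequality, it remains to show that $\mathfrak r\gtrsim\mathfrak r_2$. Fix $L$ and put $r=2^{-\kappa L}+\Psi_L$. We prove the sufficient bound
\begin{equation}\label{eq:explicit}
r\gtrsim n_2^{-\rho}+\Phi(\eps_1)+\min\{n_1^{-\rho},\Phi(\eps_2),r_*\}.
\end{equation}

We may assume $r<1$. Note that $2^L\ge r^{-1/\kappa}$. Call $v=2^{-l}$ admissible if $0\le l\le L$ and $v>r$. For admissible $v$ we have $r_{L,l}\le r<v$, so some $j\in\{1,2\}$ satisfies
\begin{equation}\label{eq:adm}
\eps_j^2\le rv\qquad\text{and}\qquad(l+1)\,v\le n_jr^{1/\rho}.
\end{equation}

Taking $v=1$ gives $r\ge n_2^{-\rho}$. The smallest admissible value $v_0$ is at most $2\max(r,r^{1/\kappa})$. Thus $\eps^2\le rv_0$ implies $r\gtrsim\Phi(\eps)$. Since $\eps_1\le\eps_2$, \eqref{eq:adm} yields $r\gtrsim\Phi(\eps_1)$. If $\eps_2^2\le rv_0$, then also $r\gtrsim\Phi(\eps_2)$, and \eqref{eq:explicit} follows.

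Otherwise, take the largest admissible $v$ with $rv<\eps_2^2$. For this $v$, \eqref{eq:adm} must hold with $j=1$. If $v=1$, then $r\ge n_1^{-\rho}$. If $v<1$, then $\eps_2^2/(2r)\le v<\eps_2^2/r$, and so
\[
r^{(1+\rho)/\rho}\gtrsim\frac{\eps_2^2}{n_1}\log\Big(e+\frac r{\eps_2^2}\Big).
\]
Dropping the logarithm shows that $r/\eps_2^2\gtrsim(n_1^\rho\eps_2^2)^{-1/(1+\rho)}$. Substituting this back into the logarithm gives $r\gtrsim r_*$. \qed

\subsection{Lower Bounds with and without Fusion (Proof of Lemma~\ref{lem:dense})}\label{app:dense}

For $N\ge1$, let $D$ be the smallest power of two that is at least $32N^{1-\rho}/\delta$. Take $\phi_i=e_i$ if $\kappa\ge1$, and take the bumps of \eqref{eq:bump} otherwise. For $\eta\in\{-1,1\}^D$, put
\[
f_\eta=\sqrt{r/D}\,\sum_{i\le D}\eta_i\phi_i,\qquad 0<r\le cD^{-\kappa},
\]
where $c\le1$ is a small constant. Condition~\ref{c:rkhs}(c) holds, by the eigenvalue decay in the first case and by \eqref{eq:smooth} in the second. Moreover, $\|f_\eta\|_\infty\le\sqrt{MDr}\le\sqrt{Mc}$ in the first case, and $\|f_\eta\|_\infty\lesssim\sqrt r$ in the second. Thus $\|f_\eta\|_\infty\le1/4$.

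Let $\eta$ be uniform and work with the laws $\mathbb Q_{f_\eta}$. Suppose that, among the observations an estimator uses, only $N$ have a law that depends on $\eta$. The mutual information between $\eta$ and the estimator is then at most $Nr\le N^{1-\rho}$.

A loss below $r/4$ requires the signs of the estimator's coefficients to differ from $\eta$ in fewer than $D/4$ places. For signs independent of $\eta$, Hoeffding's inequality bounds the probability of this event by $e^{-D/8}$. Fano's inequality therefore bounds its actual probability by
\[
\frac{N^{1-\rho}+\log2}{D/8}\le\frac\delta2.
\]

Apply this argument and Lemma~\ref{lem:hide} three times, always with $E_1=\emptyset$.
\begin{enumerate}[nosep]
\item For an estimator without fusion, take $E_2=\emptyset$, $N=n_1$ and $r=cD^{-\kappa}$.
\item For an arbitrary estimator, take $E_2=\emptyset$, $N=n_2$ and $r=cD^{-\kappa}$.
\item For an arbitrary estimator and $\eps_2>0$, take $E_2=[0,1]^d$, $N=n_1$ and $r=\min(cD^{-\kappa},\eps_2^2/16)$. This is allowed because $\|f_\eta\|_1\le\sqrt r\le\eps_2$.
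\end{enumerate}
Since $D^{-\kappa}\asymp N^{-\rho}$, the first case proves the claim without fusion. The larger of the other two bounds proves the claim with fusion. \qed

\medskip
In the third case $\|4f_\eta\|\le\eps_2$. By Jensen's inequality, the factors in Lemma~\ref{lem:hide} satisfy $\|f_m\|\le\eps_2^\vartheta/2$ and $\|f_w\|\le\eps_2^{1-\vartheta}/2$. Pointwise, $|\wh m-m_0|\le2|f_m|$, and $\wh w_2$ differs from the pooled density ratio by at most $2|f_w|$. This proves the statement about separate $L^2$ errors made after Theorem~\ref{thm:iff}.

\subsection{Necessary and Sufficient Conditions (Proof of Theorem~\ref{thm:iff})}

Suppose \eqref{eq:iff} holds. Then $x=n_1^\rho\eps_2^2\to0$, and so
\[
r_*=n_1^{-\rho}\{x\log(e+1/x)\}^{\rho/(1+\rho)}=o(n_1^{-\rho}).
\]
Both $n_2^{-\rho}$ and $n_X^{-1}\le n_1^{-1}$ are also $o(n_1^{-\rho})$. The last two entries of \eqref{eq:r2} give
\[
\mathfrak r_2\le n_2^{-\rho}+\Phi\{\min(\eps_1,\eps_2)\}+r_*.
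\]
By \eqref{eq:standing}, $n_X^{-1}+\mathfrak r_2=o(n_1^{-\rho})$. Theorem~\ref{thm:two} and Markov's inequality show that the loss of $\wh\theta$ exceeds $C(n_X^{-1}+\mathfrak r_2)/\delta$ with probability at most $\delta$, uniformly over $\cM$. Thus $\mathcal R_\delta=o(n_1^{-\rho})$. Combining this with the second bound of Lemma~\ref{lem:dense} gives \eqref{eq:dom}.

Now suppose \eqref{eq:iff} fails. Along a subsequence, either $n_2/n_1$ is bounded or $n_1^\rho\eps_2^2$ is bounded away from zero. Since $1-\delta>\delta$, the first bound of Lemma~\ref{lem:dense} shows that $n_1^\rho\mathcal R_\delta$ is bounded away from zero along that subsequence. \qed

\subsection{Limits of Linear Fusion (Proof of Proposition~\ref{prop:linear})}

We may assume $\eps_2>0$. Let $N=\max(n_1,\eps_2^{-2})$, let $D$ be the smallest power of two that is at least $N^{1-\rho}$, and let $r=cD^{-\kappa}$. Consider the $2D$ curves $f=\pm\sqrt r\,\phi_i$ built from the bumps in \eqref{eq:bump}.

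For small $c$ these curves satisfy Condition~\ref{c:rkhs}(c). They have $\|f\|_\infty\le1/4$ because $\kappa\ge1$. They also satisfy $\|f\|_1\le C\sqrt{r/D}\le N^{-1/2}\le\eps_2$. Apply Lemma~\ref{lem:hide} with $E_1=\emptyset$ and $E_2=[0,1]^d$.

Under $\mathbb Q_f$, condition on the covariates, doses and auxiliary randomness, whose law does not depend on $f$. The outcomes are then independent with variances at least $1/2$. Those outside pool 1 have mean zero.

Let $\lambda_i\in\mathbb R^{n_1}$ hold the coefficients of the pool 1 outcomes in $\ip{\wh\theta}{\phi_i}$. Let $z_i\in\mathbb R^{n_1}$ hold the values of $\phi_i$ at the pool 1 doses. Averaged over the $2D$ curves, the conditional expected loss is at least
\[
\sum_{i=1}^D\Big\{\frac rD(1-\lambda_i^\top z_i)^2+\frac12\lambda_i^\top\lambda_i\Big\}
\ge\sum_{i=1}^D\frac1{D/r+2z_i^\top z_i}.
\]
Since $\E z_i^\top z_i=n_1$, Jensen's inequality bounds the expectation of the right side below by
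\[
\frac D{D/r+2n_1}\gtrsim N^{-\rho}=\min(n_1^{-\rho},\eps_2^{2\rho}).
\]
This proves the proposition. \qed

\end{document}
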